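\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T^d}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title[An order barrier for transfer by point evaluation]{An order barrier for the transfer of Lagrange finite element functions by point evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

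\begin{abstract}
An exact neural representation lets a finite element function be passed to a non-matching mesh through point values alone. We prove sharp limits on such transfers when they are repeated. We consider Lagrange elements of degree $p$ on quasi-uniform meshes of the $d$-dimensional torus, and linear transfers that depend only on the target mesh and move with it under translations. The nonzero barycentric coordinates of the sample points are bounded below, as in any fixed reference-element rule. The number of samples and their weights are arbitrary. For every such transfer, some sequence of $n\ge2$ translates of the mesh produces an error of at least $c\min\{1,nh^{p+1}\}$, whereas exact $L^2$ projection gives $O(\sqrt n\,h^{p+1})$. Stability obeys a barrier of Dahlquist type. If a transfer is bounded and optimally accurate in the maximum norm, and its weak order exceeds $p+1$ for odd $p$ or $p+2$ for even $p$, then it is exponentially unstable along some sequence of translates. This holds on every sufficiently fine quasi-uniform mesh for $d\le3$, and for lattice-periodic transfers in all dimensions. It covers Galerkin projection computed with any fixed quadrature rule of degree at least $2p$. The error bound is attained on all quasi-uniform meshes. So is the order bound for odd $p$, and for even $p$ it is attained on uniform meshes. Finally, for all $p\ge2$ and $d\ge1$, nodal interpolation is exponentially unstable under suitable arbitrarily small movements of one vertex along two collinear edges.
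\end{abstract}

\maketitle

\section{Introduction}
An adaptive method for an evolution equation has to carry its solution from one mesh to the next. The $L^2$ projection does this without increasing the norm, and after $n$ mesh changes it has altered a smooth function by $O(\sqrt n\,h^{p+1})$, where $p$ is the polynomial degree. On non-matching meshes its exact computation uses the intersections of old and new elements \cite{FM}. It is much simpler to evaluate the old solution at the nodes or quadrature points of the new mesh. Exact neural representations of finite element functions \cite{HeXu,HJX,HuXu} supply this kind of access. Hao, Huang and Yi \cite{HHY} construct a sparse network for Lagrange functions and use it as a mesh-free evaluator in the adaptive parabolic solver of \cite{HHYY}. That solver is stable for all time steps if its inner products are computed exactly \cite[Lemma~3.6]{HHYY}. This leads to the question studied here: can exact point values, suitably combined, provide the stability and accuracy of the exact projection?

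Earlier work addresses particular transfers. Dupont \cite{Dupont} analyzed changing meshes with exact projection and showed that even then very frequent changes can prevent convergence. The closest precursor of this paper is the work of Morton, Priestley and S\"uli \cite{MPS}. By Fourier analysis on uniform grids, chiefly for linear elements, they found that standard quadrature rules destroy the unconditional stability of the Lagrange--Galerkin method. Later work estimates the quadrature error \cite{BCS} or modifies the scheme so that it can be integrated exactly \cite{TU}. These results do not exclude a better rule. For semi-Lagrangian schemes with time step $\tau$, upper bounds containing $h^{p+1}/\tau$ are standard \cite{FF}. Stability is known for centered Lagrange and spline interpolation on uniform one-dimensional grids \cite{FeMe}, and it is a restrictive hypothesis in mesh-free settings \cite{HRW}. The order barrier of Iserles and Strang \cite{IS} for difference schemes is expressed through the stencil, so it recedes as more points are used. More recently, Karch \cite{Karch} has studied the effect of transfers on time error estimators, and Paudel, Smith and Merson \cite{PSM} have proposed a Monte Carlo transfer from point values and tested it under repeated remapping. We know of no lower bound or order barrier that covers arbitrary weights, arbitrarily many samples and unstructured meshes.

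We prove such results for linear transfers
\[
\Pi v=\sum_{j=1}^M v(x_j)\,\psi_j,\qquad \psi_j\in V_h^p,
\]
on quasi-uniform meshes of the torus. The nonzero barycentric coordinates of the $x_j$ are bounded below. The rule depends only on the target mesh and is translated along with it. The number $M$ is unrestricted, and the $\psi_j$ need not be local or positive. The critical order turns out to be
\begin{equation}\label{eq:q}
q=\begin{cases}p+1,&p\text{ odd},\\ p+2,&p\text{ even}.\end{cases}
\end{equation}
These are the numbers in Dahlquist's first barrier for $p$-step methods \cite{Dahlquist}. Order is meant in the weak sense of Section~\ref{sec:barrier}, which includes maximum-norm boundedness and accuracy $O(h^{p+1})$. In this sense the exact projection has order $2p+2$.

The results are the following.
\begin{enumerate}
\item In every dimension, some sequence of $n\ge2$ translates of the mesh produces an error of at least $c\min\{1,nh^{p+1}\}$, even if a different rule is prescribed at each step (Theorem~\ref{thm:acc}). Thus no linear one-step scheme of this kind for the heat equation avoids the term $h^{p+1}/\tau$ in the worst case.
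\item A transfer of order greater than $q$ is exponentially unstable, with a growth factor bounded away from one independently of $h$. This holds on every sufficiently fine quasi-uniform mesh if $d\le3$, and for lattice-periodic transfers in any dimension (Theorem~\ref{thm:barrier}). It applies to every fixed quadrature rule of degree at least $2p$ (Proposition~\ref{prop:quad}).
\item A stable transfer attains the first bound on all quasi-uniform meshes. Order $q$ is attained by stable transfers on all such meshes for odd $p$, and on uniform meshes for even $p$ (Theorem~\ref{thm:sharp}).
\item For every $p\ge2$ and $d\ge1$, nodal interpolation becomes exponentially unstable when one vertex is moved along two collinear edges, by arbitrarily small amounts, in a suitable cycle. This also holds on bounded domains (Theorem~\ref{thm:nodal}).
\end{enumerate}

Section~\ref{sec:main} states and proves the four theorems. Section~\ref{sec:app} applies them to quadrature, to parabolic equations on changing meshes and to Lagrange--Galerkin schemes. Section~\ref{sec:con} lists the cases that remain open.

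\section{Mesh-to-mesh transfer by point evaluation}\label{sec:main}
We first reduce long products of transfers to a scalar function of the displacement between two meshes. For small displacements in a fixed direction, this function is an exponential times a polynomial of degree $p$. This fact yields both the error bound and the order barrier. We then construct transfers that attain the bounds, and treat nodal interpolation by a separate argument.

\subsection{Sampling transfers on simplicial meshes}
Let $\T=\R^d/\Z^d$, and fix $p\ge1$ and $\kappa,\beta\in(0,1]$. An \emph{$(h,\kappa)$-mesh} $\Th$, with $h\le1$, is a $\Z^d$-periodic conforming simplicial mesh whose elements have diameter at most $h$ and altitudes at least $\kappa h$. Put
\[
V_h^p=\{v\in C(\T): v|_K\in P_p\ \text{for all }K\in\Th\}.
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\T)$, and $\|\cdot\|_{j,t}$ for the $W^{j,t}$ norm. Real operators are extended linearly to complex functions. The constants $c,C>0$ never depend on $h$, on the particular mesh, or on the number of transfers.

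A \emph{sampling transfer} on $\Th$ is an operator
\begin{equation}\label{eq:transfer}
\Pi:C(\T)\to V_h^p,\qquad \Pi v=\sum_{j=1}^M v(x_j)\psi_j,
\end{equation}
where the $\psi_j\in V_h^p$ are real and each barycentric coordinate of each $x_j$, in an element containing it, belongs to $\{0\}\cup[\beta,1]$. The images of any fixed finite subset of the reference simplex satisfy this condition for some $\beta$. For the Lagrange nodes one can take $\beta=1/p$. We set $\delta=\beta\kappa$.

Let $T_sv(x)=v(x-s)$. On the translated mesh $\Th+s$ we use the translated rule
\[
\Pi_s=T_s\Pi T_{-s}.
\]
This says that the method does not depend on the position of the origin. It excludes methods that use the source mesh or a fixed background grid. The \emph{growth factor} of $\Pi$ is
\[
\varrho(\Pi)=\limsup_{n\to\infty}\ \sup_{s_1,\dots,s_n}\|\Pi_{s_n}\cdots\Pi_{s_1}\|_{C\to C}^{1/n}.
\]
We call $\Pi$ \emph{stable} if $\varrho(\Pi)\le1$. This is a weak requirement: it allows polynomial growth, and it tests only translates of a single mesh.

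For an integer $k\ge1$, put
\[
e(x)=\exp(2\pi\ii kx_1),\qquad \xi=2\pi kh .
\]
The \emph{symbol} of a pair $(\Pi,\Pi')$ of sampling transfers on $\Th$ is the continuous function
\[
F(s)=(\Pi'\Pi_se,e),\qquad s\in\T.
\]
Part (i) below uses translation averaging as in the Marcinkiewicz--Berman identity for projections; see \cite{DL}.

\begin{lemma}\label{lem:symbol}
\textup{(i)} Let $F_j$ be the symbol of $(\Pi^{2j-1},\Pi^{2j})$ and let $\sigma_j\in\T$, for $1\le j\le m$. With $s_{2j-1}=t_j+\sigma_j$ and $s_{2j}=t_j$,
\begin{equation}\label{eq:avg}
\int_{(\T)^m}\Pi^{2m}_{s_{2m}}\cdots\Pi^1_{s_1}e\;dt_1\cdots dt_m=\Bigl(\prod_{j=1}^mF_j(\sigma_j)\Bigr)e .
\end{equation}
In particular, the symbol of $(\Pi,\Pi)$ satisfies $|F(s)|\le\varrho(\Pi)^2$ for all $s$.

\textup{(ii)} For every symbol $F$ and unit vector $\omega$, there is a complex polynomial $A$ of degree at most $p$ such that
\begin{equation}\label{eq:ray}
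F(t\delta h\omega)=\exp(\ii\lambda t)A(t),\qquad 0\le t\le1,\qquad \lambda=\delta\xi\omega_1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $T_{-t}e=e(t)e$. Hence, for any bounded operator $W$ on $C(\T)$,
\begin{equation}\label{eq:berman}
\int_{\T}(T_tWT_{-t}e)(x)\,dt=\int_{\T}e(t)(We)(x-t)\,dt=(We,e)\,e(x).
\end{equation}
Applying this to $W=\Pi^{2j}\Pi^{2j-1}_{\sigma_j}$ for $j=1,\dots,m$ in turn gives \eqref{eq:avg}. If all transfers equal $\Pi$ and all $\sigma_j=s$, some product of length $2m$ must have norm at least $|F(s)|^m$.

For (ii), write $\Pi'$ in the form \eqref{eq:transfer}. Then
\[
F(s)=e(s)\sum_j(\Pi e)(x_j-s)\,(\psi_j,e).
\]
Choose a closed element $K$ that contains $x_j-t\omega$ for all small $t\ge0$. Its barycentric coordinates are affine in $t$ along this ray. Those that vanish at $x_j$ are nonnegative for small $t$, and so for all $t\ge0$. The others are at least $\beta-t/(\kappa h)$. Thus $x_j-t\omega\in K$ for $0\le t\le\delta h$, and $\Pi e$ is a polynomial of degree at most $p$ on this segment.
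\end{proof}

\subsection{Accumulation of the transfer error}
Let $\mathcal P_1,\mathcal P_2,\dots$ be the exact $L^2$ projections for arbitrary $(h,\kappa)$-meshes. The identity $\|\mathcal P_jv-u\|^2=\|\mathcal P_j(v-u)\|^2+\|\mathcal P_ju-u\|^2$ gives the familiar estimate
\begin{equation}\label{eq:sqrt}
\|\mathcal P_n\cdots\mathcal P_1u-u\|\le C\sqrt n\,h^{p+1}\|u\|_{p+1,2}.
\end{equation}
Sampling transfers cannot achieve this. The next theorem assumes neither stability nor consistency.

\begin{theorem}[Linear accumulation]\label{thm:acc}
Let $d\ge1$ and $n\ge2$, and let $\Pi^1,\dots,\Pi^n$ be sampling transfers on an $(h,\kappa)$-mesh. For $u(x)=\exp(2\pi\ii x_1)$, there are shifts $s_1,\dots,s_n$ such that
\[
\max_{1\le j\le n}\|\Pi^j_{s_j}\cdots\Pi^1_{s_1}u-u\|\ \ge\ \min\Bigl\{\frac14,\ \frac n{100}\Bigl(\frac{2\delta h}{p+1}\Bigr)^{p+1}\Bigr\}.
\]
The same bound, divided by $\sqrt2$, holds for $\cos2\pi x_1$ or for $\sin2\pi x_1$.
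\end{theorem}

\begin{proof}
Take $k=1$, so that $u=e$, and put $\eta=(2\delta h/(p+1))^{p+1}$. We first show that every symbol satisfies
\begin{equation}\label{eq:osc}
\max_s|F(s)-F(0)|\ge\eta\,|F(0)|.
\end{equation}
Use \eqref{eq:ray} with $\omega=(1,0,\dots,0)$ and $\lambda=2\pi\delta h$. On that segment, $|F-F(0)|$ is the modulus of $A(t)-F(0)\exp(-\ii\lambda t)$. The difference of order $p+1$ with step $1/(p+1)$ annihilates $A$. Therefore
\[
2^{p+1}\max_s|F(s)-F(0)|\ge|F(0)|\Bigl(2\sin\frac{\pi\delta h}{p+1}\Bigr)^{p+1}.
\]
Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, this proves \eqref{eq:osc}.

Let $\epsilon$ be the largest error over all $j\le n$ and all shifts. It is attained by compactness, and we may assume $\epsilon\le1/4$. Put $m=\lfloor n/2\rfloor$. By \eqref{eq:avg},
\[
\Bigl|\prod_{j=1}^lF_j(\sigma_j)-1\Bigr|\le\epsilon\qquad\text{for all }l\le m\text{ and all }\sigma_1,\dots,\sigma_l.
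\]
Each $F_j(\sigma)$ is thus a quotient of two points of the disc $|z-1|\le1/4$. Its modulus lies in $[3/5,5/3]$, and its principal logarithm is the difference of their principal logarithms. On this disc $|\Log z|\le\frac43|z-1|$, so
\begin{equation}\label{eq:logsum}
\Bigl|\sum_{j=1}^m\Log F_j(\sigma_j)\Bigr|\le\frac43\epsilon\qquad\text{for all }\sigma_1,\dots,\sigma_m.
\end{equation}
Let $\sigma_j^*$ attain the maximum in \eqref{eq:osc} for $F_j$, and set $z_j=\Log F_j(\sigma_j^*)-\Log F_j(0)$. The exponential is $\frac53$-Lipschitz on $\re z\le\log\frac53$, so $|z_j|\ge\frac9{25}\eta$.

Now choose $\sigma_j=\sigma_j^*$ on any set of indices and $\sigma_j=0$ elsewhere. By \eqref{eq:logsum}, every subsum of the $z_j$ has modulus at most $\frac83\epsilon$. Sorting the indices by the signs of the real parts, and then of the imaginary parts, gives $\sum_j|z_j|\le\frac{32}3\epsilon$. As $m\ge n/3$, we obtain $\epsilon\ge\frac9{800}n\eta\ge n\eta/100$. The last assertion follows because the transfers are real.
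\end{proof}

\subsection{Order barrier for stable transfers}\label{sec:barrier}
Let $r\ge p+1$ be an integer. We say that $\Pi$ has \emph{order $r$}, with constant $C_0$, if for all continuous $v$ and smooth $u,w$,
\begin{gather}
\|\Pi v\|_{0,\infty}\le C_0\|v\|_{0,\infty},\qquad \|\Pi u-u\|_{0,\infty}\le C_0h^{p+1}\|u\|_{p+1,\infty},\label{eq:A1}\\
|(\Pi u-u,w)|\le C_0h^r\sum_{j=0}^{r-p-1}\|u\|_{r-j,\infty}\|w\|_{j,1}.\label{eq:A2}
\end{gather}
Condition \eqref{eq:A1} is the usual approximation property, and it implies \eqref{eq:A2} for $r=p+1$. Condition \eqref{eq:A2} is a negative-norm estimate. It measures how well one transfer preserves the mass and the smooth moments of a smooth function.

\begin{theorem}[Order barrier]\label{thm:barrier}
Let $r>q$, with $q$ as in \eqref{eq:q}. There are $h_0,\gamma>0$, depending only on $d,p,r,\kappa,\beta,C_0$, with the following property. Let $\Pi$ be a sampling transfer of order $r$ on an $(h,\kappa)$-mesh with $h\le h_0$. Assume that
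\begin{enumerate}
\item[(a)] $d\le3$, or
\item[(b)] $\Pi$ commutes with the translations in $N^{-1}\Z^d$, for a positive integer $N$ with $N^{-1}\le C_0h$.
\end{enumerate}
Then $\varrho(\Pi)>1+\gamma$. Moreover, there is a cycle of shifts $s_1,\dots,s_m$, with $s_m=0$, such that $\Pi_{s_m}\cdots\Pi_{s_1}$ has spectral radius greater than $(1+\gamma)^m$ on $V_h^p$. Both conclusions also hold for every sampling transfer $\widetilde\Pi$ on the same mesh with $\|\widetilde\Pi-\Pi\|_{C\to C}\le\gamma$.
\end{theorem}

We shall show that $1-\re F$ has size at least $\xi^q$ near $s=0$, while a suitable average of it is much smaller. It must then be negative somewhere. The first step explains the role of parity: for even $p$, the first Taylor term that a polynomial of degree $p$ fails to reproduce is imaginary.

\begin{lemma}\label{lem:real}
Let $f(t)=\exp(\ii\lambda t)A(t)$ with $\deg A\le p$, and suppose that $|f-1|\le C_1\lambda^{p+1}$ on $[0,1]$. There are $c,\lambda_0>0$, depending only on $C_1,p,d$, such that
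\[
\int_0^1|1-\re f(t)|\,t^{d-1}\,dt\ge c\lambda^q\qquad\text{if }0<\lambda\le\lambda_0.
\]
\end{lemma}

\begin{proof}
Let $B$ be $A$ minus the Taylor polynomial of degree $p$ of $\exp(-\ii\lambda t)$. Then $\deg B\le p$ and $|B|\le(C_1+1)\lambda^{p+1}$ on $[0,1]$. Expanding $f-1=\exp(\ii\lambda t)\bigl(A-\exp(-\ii\lambda t)\bigr)$ gives, uniformly on $[0,1]$,
\[
f(t)-1=(1+\ii\lambda t)B(t)-\frac{(-\ii\lambda t)^{p+1}}{(p+1)!}+\frac{(p+1)(-\ii\lambda t)^{p+2}}{(p+2)!}+O(\lambda^{p+3}).
\]
For odd $p$, absorb $\ii\lambda tB$ and the third term into a remainder $O(\lambda^{p+2})$. For either parity we then have $\re f-1=Q+O(\lambda^{q+1})$, where $Q$ is a real polynomial of degree $q$. Its leading coefficient has modulus $\lambda^q/q!$ for odd $p$, and $(p+1)\lambda^q/q!$ for even $p$. By equivalence of norms on $P_q$, we have $\int_0^1|Q|t^{d-1}dt\ge c\lambda^q$. This dominates the remainder for small $\lambda$.
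\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $F$ be the symbol of $(\Pi,\Pi)$. The frequency $k$ will be chosen in Step 4, with $\xi\le1$. Put $\rho=\Pi e-e$. Since $\|e\|_{j,\infty}\le C(\xi/h)^j$, the order conditions give
\begin{equation}\label{eq:rho}
\|\rho\|_{0,\infty}\le C\xi^{p+1},\qquad |(\rho,e)|\le C\xi^r .
\end{equation}
Also $\Pi_se=e+e(s)T_s\rho$, so that
\begin{equation}\label{eq:F}
F(s)-1=(\rho,e)+e(s)(\Pi T_s\rho,e).
\end{equation}
Let $\Gamma=\max_s(\re F(s)-1)_+$. Then
\begin{equation}\label{eq:Gamma}
|1-\re F|\le(1-\re F)+2\Gamma .
\end{equation}

\emph{Step 1: small shifts.} By \eqref{eq:A1}, \eqref{eq:rho} and \eqref{eq:F}, we have $|F-1|\le C\xi^{p+1}$. On each ray with $\omega_1\ge1/2$, the number $\lambda$ in \eqref{eq:ray} lies in $[\delta\xi/2,\delta\xi]$. Lemma~\ref{lem:real} therefore applies when $\xi$ is small. Integration in polar coordinates gives
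\begin{equation}\label{eq:lower}
\int_{|s|\le\delta h}|1-\re F(s)|\,ds\ge ch^d\xi^q .
\end{equation}

\emph{Step 2: case \textup{(b)}.} Here $F$ is $N^{-1}\Z^d$-periodic. The ball in \eqref{eq:lower} is covered by at most $C(hN)^d$ period cells, so $\int_{\T}|1-\re F|\ge c\xi^q$. On the other hand, \eqref{eq:berman} and \eqref{eq:rho} give
\[
\int_{\T}F(s)\,ds=(\Pi e,e)^2=1+O(\xi^r).
\]
Integrating \eqref{eq:Gamma}, we obtain $2\Gamma\ge c\xi^q-C\xi^{q+1}$.

\emph{Step 3: case \textup{(a)}.} On an unstructured mesh, \eqref{eq:lower} is available only near the origin, so we average at an intermediate scale. Put
\[
L=\xi^{-2/7},\qquad \varepsilon=Lh .
\]
Then $1\le L\le1/\xi$ and $h\le\varepsilon\le h/\xi\le1/(2\pi)$. Fix a smooth $\chi\ge0$ of integral one that is supported in $|s|\le2$ and positive on $|s|\le1$. Let $\chi_\varepsilon(s)=\varepsilon^{-d}\chi(s/\varepsilon)$, regarded as a function on $\T$, and let $g=(\chi_\varepsilon e)*\rho$. Since $e(s)(T_s\rho,e)=(\rho,e)$, we have $(g,e)=(\rho,e)$. Hence \eqref{eq:F} yields
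\begin{equation}\label{eq:mean}
\int\chi_\varepsilon(F-1)\,ds=2(\rho,e)+(\Pi g-g,e).
\end{equation}

We estimate the last term by using \eqref{eq:A2} twice. First, $\partial^\alpha g(x)$ is the integral of $\rho$ against $\partial^\alpha(\chi_\varepsilon e)(x-\cdot)$. This test function has $W^{j,1}$ norm at most $C\varepsilon^{-j-|\alpha|}$, because $\xi/h\le1/\varepsilon$. Since $\xi\le1/L$, we get for $|\alpha|\le r$
\[
\|\partial^\alpha g\|_{0,\infty}\le C\varepsilon^{-|\alpha|}\sum_{j=0}^{r-p-1}\xi^{r-j}L^{-j}\le C\varepsilon^{-|\alpha|}\xi^{p+1}L^{-(r-p-1)} .
\]
Second, \eqref{eq:A2} with $u=g$ and $w=e$ gives
\[
|(\Pi g-g,e)|\le C(h/\varepsilon)^r\xi^{p+1}L^{-(r-p-1)}=C\xi^{p+1}L^{-(2r-p-1)} .
\]
If $p$ is odd, then $2r-p-1\ge p+3\ge4$, and the right side is at most $C\xi^{q+8/7}$. If $p$ is even, then $2r-p-1\ge p+5\ge7$, and it is at most $C\xi^{p+3}=C\xi^{q+1}$. In both cases \eqref{eq:mean} is $O(\xi^{q+1})$.

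By \eqref{eq:lower} and $d\le3$, however,
\[
\int\chi_\varepsilon|1-\re F|\,ds\ge cL^{-d}\xi^q\ge c\xi^{q+6/7}.
\]
Integrating \eqref{eq:Gamma} against $\chi_\varepsilon$ gives
\begin{equation}\label{eq:gain}
2\Gamma\ge c\xi^{q+6/7}-C\xi^{q+1}.
\end{equation}
By Step 2, this inequality holds in case (b) as well.

\emph{Step 4: uniform growth.} Fix $\xi_1\le1$ so small that, for $\xi\le\xi_1$, Step 1 applies and the first term in \eqref{eq:gain} is at least twice the second. For $h\le h_0:=\xi_1/(4\pi)$, there is an integer $k\ge1$ with $\xi\in[\xi_1/2,\xi_1]$. Then $\Gamma\ge\Gamma_0$ for a constant $\Gamma_0>0$.

If $\|\widetilde\Pi-\Pi\|_{C\to C}\le\gamma\le1$, the symbol of $(\widetilde\Pi,\widetilde\Pi)$ differs from $F$ by at most $(2C_0+1)\gamma$. Choose $\gamma$ so that
\[
1+\Gamma_0-(2C_0+1)\gamma>(1+\gamma)^2.
\]
Lemma~\ref{lem:symbol}(i) now gives $\varrho(\widetilde\Pi)>1+\gamma$. This includes $\widetilde\Pi=\Pi$.

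\emph{Step 5: a cycle of meshes.} The operators $H(s)=\widetilde\Pi T_s|_{V_h^p}$ form a bounded family of matrices that depend continuously on $s$, and
\[
\widetilde\Pi_{s_n}\cdots\widetilde\Pi_{s_1}=T_{s_n}H(s_{n-1}-s_n)\cdots H(s_1-s_2)\,\widetilde\Pi T_{-s_1}.
\]
Their joint spectral radius therefore exceeds $1+\gamma$. The Berger--Wang theorem \cite{BW} states that, for a bounded family of matrices, the joint spectral radius is the upper limit of the $m$th roots of the supremal spectral radii of products of length $m$. Thus some product $H(b_m)\cdots H(b_1)$ has spectral radius greater than $(1+\gamma)^m$. By continuity we may take the $b_j$ rational. By repeating the product we may assume $\sum_jb_j\in\Z^d$. The shifts $s_j=-(b_1+\dots+b_j)$ then give the required cycle.
\end{proof}

\begin{example}
Take $d=p=1$ and a uniform mesh, and compute the Galerkin projection with a rule $Q$ on $[0,1]$ that is exact for quadratics. Let $B_2$ be the periodic extension of $x^2-x+\frac16$. Then $\rho=\frac12\xi^2B_2(x/h)e+O(\xi^3)$, and \eqref{eq:F} becomes
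\[
F(\theta h)=1+\tfrac12\xi^2\,Q\bigl(B_2(\cdot-\theta)\bigr)+O(\xi^3).
\]
For a Gauss rule, $Q(B_2(\cdot-\theta))=\theta^2$ for small $\theta$, so small shifts amplify. For Simpson's rule it equals $\theta^2-\theta/3$ on $[0,\frac12]$, so small shifts damp and shifts with $\frac13<\theta\le\frac12$ amplify. This is the kind of behavior found in \cite{MPS}. Changing the rule only moves the unstable shifts, because this function of $\theta$ has mean zero and cannot vanish identically.
\end{example}

\subsection{Transfers that attain the bounds}
Let $I_h$ denote interpolation at the equispaced Lagrange nodes. Fix a smooth radial function $\zeta$ with $0\le\zeta\le1$, supported in the unit ball and equal to one near the origin. For an integer $m\ge1$, put $\varphi(\xi)=(1-|\xi|^m)\zeta(\xi)$. In this subsection, $\xi=2\pi hk$ with $k\in\Z^d$. For $\Lambda\ge1$, let $G$ multiply $\exp(2\pi\ii k\cdot x)$ by $\varphi(\Lambda\xi)$, and define
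\[
\Pi^\flat=I_hGI_h .
\]
This is a sampling transfer with $\beta=1/p$, and it moves with the mesh under translations. The filter acts like a spectral viscosity \cite{Tadmor} of high order. The \emph{uniform mesh} below is the Kuhn triangulation of the grid $N^{-1}\Z^d$, with $h=\sqrt d/N$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\ge1$, and fix $\Lambda$ sufficiently large in terms of $d,p,\kappa$.

\textup{(i)} Take $m=p+1$. For arbitrary $(h,\kappa)$-meshes $\mathcal T_1,\dots,\mathcal T_n$, the corresponding transfers satisfy
\[
\|\Pi_n^\flat\cdots\Pi_1^\flat u\|\le Cn\|u\|_{0,\infty},\qquad
\|\Pi_n^\flat\cdots\Pi_1^\flat u-u\|\le Cnh^{p+1}\|u\|_{p+1,\infty}.
\]
In particular, $\Pi^\flat$ is stable. If $p$ is odd, it has order $q=p+1$.

\textup{(ii)} Let $p$ be even and take $m=p+2$. On the uniform mesh, $\Pi^\flat$ is stable and has order $q=p+2$.

In both cases the order constant is independent of $h$.
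\end{theorem}

\begin{proof}
We have $1-\varphi(\xi)\ge|\xi|^m$ for $|\xi|\le1$, and $1-\varphi(\xi)\le C|\xi|^m$ everywhere. If $m$ is even, $G$ is convolution with a scaled Schwartz kernel of integral one whose moments of orders $1,\dots,m-1$ vanish. In that case $G$ is bounded on $L^\infty$, and $\|Gu-u\|_{0,\infty}\le Ch^j\|u\|_{j,\infty}$ for $j\le m$. The identity
\begin{equation}\label{eq:split}
\Pi^\flat u-u=I_hG(I_hu-u)+I_h(Gu-u)+(I_hu-u)
\end{equation}
then proves \eqref{eq:A1} for odd $p$ in (i), and also in (ii).

(i) Let $I_j$ be interpolation on $\mathcal T_j$, let $E_j=I_{j+1}I_j-\mathrm{Id}$, and let $B$ be the Fourier multiplier $|\xi|^{p+1}$. If $w$ contains only frequencies with $|\xi|\le1$, then
\begin{equation}\label{eq:E}
\|E_jw\|+\|I_jw-w\|\le C_2\|Bw\|,
\end{equation}
with $C_2$ independent of $\Lambda$. Indeed, on an element both errors are bounded by $Ch^{p+1}$ times the maximum of $|D^{p+1}w|$ on a surrounding ball of radius $2h$. These balls have bounded overlap. The scaled Sobolev inequality therefore bounds the left side by $C\sum_{l=0}^dh^{p+1+l}\|D^{p+1+l}w\|$, which is at most $C\|Bw\|$.

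Put $w_1=GI_1u$ and $w_{j+1}=G(w_j+E_jw_j)$. Then $\Pi_n^\flat\cdots\Pi_1^\flat u=I_nw_n$ and
\[
Bw_j=G^{j-1}Bw_1+\sum_{l<j}BG^{j-l}E_lw_l .
\]
At each frequency, $\sum_{l\ge1}|\xi|^m\varphi(\Lambda\xi)^l\le\Lambda^{-m}$. Let $Y=(\sum_{j\le n}\|Bw_j\|^2)^{1/2}$. Young's inequality in $j$, Parseval's identity and \eqref{eq:E} give
\[
Y\le\sqrt n\,\|Bw_1\|+C_2\Lambda^{-m}Y .
\]
For $\Lambda^m\ge2C_2$ it follows that $\sum_{j\le n}\|Bw_j\|\le\sqrt n\,Y\le2n\|Bw_1\|$. Since $\|w_{j+1}-w_j\|\le C\|Bw_j\|$, we obtain
\[
\|I_nw_n-w_1\|\le Cn\|Bw_1\|.
\]
The two estimates now follow from $\|Bw_1\|\le\|w_1\|\le C\|u\|_{0,\infty}$ and
\[
\|Bw_1\|+\|w_1-u\|\le C\bigl(\|Bu\|+\|I_1u-u\|\bigr)\le Ch^{p+1}\|u\|_{p+1,\infty}.
\]
The first estimate and an inverse inequality give $\varrho(\Pi^\flat)\le1$.

(ii) Let all meshes be translates of the uniform mesh, and keep the recursion for $w_j$. The operator $I_{j+1}I_j$ commutes with the translations in $N^{-1}\Z^d$, so it couples the frequency $k$ only to $k+N\Z^d$. If $|\xi|\le1$, then $G$ removes all of these except $k$. Each mode of $w_j$ is thus multiplied by $\varphi(\Lambda\xi)a_j(\xi)$, where $a_j(\xi)$ is the cell average of
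\[
\exp(-\ii\xi\cdot x/h)\,I_{j+1}I_j\exp(\ii\xi\cdot x/h).
\]
On $\R^d$ this defines $a_j$ for every $\xi$. It is the Fourier transform of a real measure whose support and total variation are bounded independently of $h$ and the shifts. Reproduction of $P_p$ gives $a_j=1+O(|\xi|^{p+1})$. Since $|a_j|^2$ is even and $p+1$ is odd, $|a_j|^2\le1+C|\xi|^{p+2}$ for $|\xi|\le1$. Hence $\varphi(\Lambda\xi)|a_j(\xi)|\le1$ for large $\Lambda$. Thus $\|w_n\|\le\|w_1\|$, and stability follows from \eqref{eq:E}.

It remains to prove \eqref{eq:A2} with $r=p+2$. With $\Phi_z$ the nodal basis functions on $\R^d$, Taylor expansion gives
\[
I_hu-u=\sum_{|\alpha|=p+1}c_\alpha\,\partial^\alpha u+O(h^{p+2}\|u\|_{p+2,\infty}),\qquad c_\alpha(x)=\frac1{\alpha!}\sum_z\Phi_z(x)(z-x)^\alpha .
\]
Each $c_\alpha$ is $N^{-1}\Z^d$-periodic and of size $O(h^{p+1})$. It is odd, because the mesh is invariant under $x\mapsto-x$. Therefore it has mean zero, and $Gc_\alpha=0$. The kernel representation of $G$ gives
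\[
\|G(c_\alpha\partial^\alpha u)\|_{0,\infty}=\|G(c_\alpha\partial^\alpha u)-(\partial^\alpha u)Gc_\alpha\|_{0,\infty}\le Ch^{p+2}\|u\|_{p+2,\infty}.
\]
The first two terms of \eqref{eq:split} are thus $O(h^{p+2}\|u\|_{p+2,\infty})$ in $L^\infty$. For the third, the Poincar\'e inequality on each cell gives $|(c_\alpha\partial^\alpha u,w)|\le Ch^{p+2}\|\nabla(\bar w\,\partial^\alpha u)\|_{0,1}$. This proves \eqref{eq:A2}.
\end{proof}

\subsection{Nodal interpolation of higher-order Lagrange elements}
Theorem~\ref{thm:barrier} says nothing about transfers whose order does not exceed $q$. The main example in practice is nodal interpolation, which for $p=1$ is a contraction in the maximum norm. We show that no higher degree remains stable when vertices move.

Consider a simplicial mesh of a polyhedral domain in $\R^d$, or of $\T$, with an interior vertex $z$ that joins two collinear edges. Any interior edge midpoint created by refinement is such a vertex. Identify the union of the two edges affinely with $[0,1]$. For $a$ near the position of $z$, let $\mathcal T(a)$ be the mesh obtained by moving $z$ to $a$. Let $V^p(a)$ be its Lagrange space, and let $I_a$ be interpolation at its equispaced nodes.

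\begin{theorem}[Instability of nodal interpolation]\label{thm:nodal}
Let $d\ge1$ and $p\ge2$. Every open interval $J$ of admissible positions contains points $a_1,\dots,a_m$ such that $I_{a_m}\cdots I_{a_1}$ has an eigenvalue of modulus greater than one on $V^p(a_m)$. The points and the eigenvalue can be chosen to depend only on $p$ and $J$. The same holds with homogeneous Dirichlet conditions.
\end{theorem}

Alternating between two close positions produces a projection in the limit. We shall move these projections around a closed loop, as in Kato's adiabatic transport \cite{Kato}, and show that the loop expands volume.

\begin{proof}
Put $t_j=j/p$ for $0\le j<p$, and define
\[
L_b(x)=\prod_{j=0}^{p-1}\frac{x-t_jb}{b-t_jb},\qquad R_a(x)=L_{1-a}(1-x).
\]
Shrink $J$ so that $\frac12\notin J$, and so that $t_{p-1}b<a$ and $t_{p-1}(1-a)<1-b$ whenever $a<b$ in $J$. Then $L_b(a)$ and $R_a(b)$ lie in $(0,1)$.

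\emph{Step 1: reduction to jumps.} The trace of $v\in V^p(a)$ on $[0,1]$ has two polynomial pieces $v_L,v_R$. Their difference $f=v_R-v_L$ belongs to $Z_a=\{f\in P_p(\R):f(a)=0\}$. The map $v\mapsto f$ is onto, also under Dirichlet conditions: take $v_L=-f(1)x$ and $v_R=f-f(1)x$, and set all nodal values off the segment to zero.

The trace of an interpolant is the interpolant of the trace. For $a<b$ in $J$, inspection of the nodes shows that interpolation induces the maps
\begin{equation}\label{eq:jump}
Z_a\to Z_b,\quad f\mapsto f-f(b)L_b,\qquad\qquad Z_b\to Z_a,\quad f\mapsto f-f(a)R_a .
\end{equation}
An eigenvalue of a quotient map is an eigenvalue of the original map. It therefore suffices to find a cycle of the maps \eqref{eq:jump} with spectral radius greater than one.

\emph{Step 2: limiting projections.} For $y=(a,b)\in J^2$ with $a<b$, let
\[
W_y=Z_a\cap Z_b,\qquad N_y=\operatorname{span}\{R_a,L_b\},\qquad \mu=L_b(a)R_a(b)\in(0,1).
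\]
Then $\dim W_y=p-1\ge1$ and $P_p=W_y\oplus N_y$. Let $E_y$ be the projection onto $W_y$ along $N_y$. Both maps in \eqref{eq:jump} fix $W_y$ pointwise, and they exchange the lines $N_y\cap Z_a$ and $N_y\cap Z_b$. Applied in succession to $L_b-L_b(a)R_a$, they multiply it by $\mu$. Hence either round trip multiplies its line by $\mu$, and its powers converge to $E_y$ on $Z_a$ or on $Z_b$, respectively.

Let $y_0,\dots,y_l=y_0$ be a closed chain of pairs in which consecutive pairs have a common coordinate. After projecting onto $W_{y_i}$, we can pass to the mesh given by the coordinate shared with $y_{i+1}$ without changing $f$. We then alternate between the two meshes of $y_{i+1}$. This shows that $E_{y_l}\cdots E_{y_1}E_{y_0}$, acting on $Z_a$ with $a$ the first coordinate of $y_0$, is a limit of cycles of the maps \eqref{eq:jump}. The spectral radius is continuous. So it suffices to find a chain for which $H=E_{y_l}\cdots E_{y_1}|_{W_{y_0}}$ satisfies $\det H>1$.

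\emph{Step 3: the determinant.} For $y=(a,b)$ and $y'=(a',b')$, put
\[
\Delta(y;y')=R_{a'}(a)L_{b'}(b)-L_{b'}(a)R_{a'}(b),
\]
so that $\Delta(y;y)=1-\mu>0$. Fix a volume form on $P_p$. It induces one on $W_y$ by
\[
\vol_y(f_1,\dots,f_{p-1})=\frac{\vol(f_1,\dots,f_{p-1},g_1,g_2)}{g_1(a)g_2(b)-g_2(a)g_1(b)},
\]
where the quotient is the same for all $g_1,g_2$ with nonzero denominator. Take $(g_1,g_2)=(R_{a'},L_{b'})$ for both $y$ and a nearby $y'$. Then $E_{y'}$ leaves the numerator unchanged, so $E_{y'}:W_y\to W_{y'}$ has determinant $\Delta(y;y')/\Delta(y';y')$.

Let the chain run around a rectangle $\mathcal R\subset\{(a,b)\in J^2:a<b\}$ with sides parallel to the axes, and let its step length tend to zero. By Taylor expansion and Green's theorem,
\begin{equation}\label{eq:green}
\log\det H\longrightarrow-\oint_{\partial\mathcal R}\nabla_y\log\Delta(y;y')\big|_{y'=y}\cdot dy=\pm\iint_{\mathcal R}\Theta\,da\,db,
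\end{equation}
where the sign is given by the orientation and
\[
\Theta(y)=(\partial_a\partial_{b'}-\partial_b\partial_{a'})\log\Delta(y;y')\big|_{y'=y}.
\]
Both orientations are allowed, so we only need $\Theta\not\equiv0$.

\emph{Step 4: computation of $\Theta$.} The function $\Delta/(b-a)$ is smooth and symmetric in $a,b$. At $a=b=x$ it equals
\[
R_{a'}L_{b'}'-L_{b'}R_{a'}'=R_{a'}L_{b'}(\ell+\tilde\ell),\qquad
\ell=\sum_j\frac1{x-t_jb'},\quad \tilde\ell=\sum_j\frac1{1-x-t_j(1-a')}.
\]
This is positive when $x=a'=b'$. The factor $b-a$ does not contribute to $\Theta$, so $\Theta$ extends continuously to $a=b$. With $D=\partial_{b'}-\partial_{a'}$, the symmetry gives
\begin{equation}\label{eq:Theta}
2\Theta(a,a)=\partial_xD\log\bigl(R_{a'}L_{b'}(\ell+\tilde\ell)\bigr)
=D\ell-D\tilde\ell+\frac{D(\ell_x+\tilde\ell_x)}{\ell+\tilde\ell}-\frac{(\ell_x+\tilde\ell_x)\,D(\ell+\tilde\ell)}{(\ell+\tilde\ell)^2},
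\end{equation}
evaluated at $x=a'=b'=a$. Put $u_j=1/(1-t_j)$, $S_i=\sum_ju_j^i$, $\alpha=1/a$ and $\tilde\alpha=1/(1-a)$. Using $t_ju_j=u_j-1$, we find
\begin{align*}
\ell&=S_1\alpha,&\ell_x&=-S_2\alpha^2,&D\ell&=(S_2-S_1)\alpha^2,&D\ell_x&=-2(S_3-S_2)\alpha^3,\\
\tilde\ell&=S_1\tilde\alpha,&\tilde\ell_x&=S_2\tilde\alpha^2,&D\tilde\ell&=(S_2-S_1)\tilde\alpha^2,&D\tilde\ell_x&=2(S_3-S_2)\tilde\alpha^3.
\end{align*}
Since $(\alpha-\tilde\alpha)/(\alpha+\tilde\alpha)=1-2a$, substitution in \eqref{eq:Theta} yields
\[
2\Theta(a,a)=\frac{1-2a}{S_1^2}\sum_{j=0}^{p-1}u_j(u_j-1)\Bigl[(\alpha^2+\tilde\alpha^2)\bigl((S_1-u_j)^2+S_2-u_j^2\bigr)+2\alpha\tilde\alpha S_1(S_1-u_j)\Bigr].
\]
For $p\ge2$ each bracket is positive. Also $u_0=1$, and $u_j>1$ for $j\ge1$. Hence $\Theta(a,a)\ne0$ on $J$. A small rectangle near the diagonal, suitably oriented, makes the limit in \eqref{eq:green} positive.
\end{proof}

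\section{Application}\label{sec:app}
We first verify the hypotheses of the order barrier for Galerkin projection with quadrature. We then turn to two classes of time-stepping schemes.

Fix a quadrature rule on the closed reference simplex that is exact for $P_{2p}$. It may have any number of nodes, and weights of either sign. Let $Q_K$ be its image on $K$, and define $\Pi^Qv\in V_h^p$ by
\[
(\Pi^Qv,w_h)=\sum_{K\in\Th}Q_K(vw_h)\qquad\text{for all real }w_h\in V_h^p.
\]

\begin{proposition}[Instability of quadrature]\label{prop:quad}
The operator $\Pi^Q$ is a sampling transfer of order $2p+1>q$, with $\beta$ and $C_0$ depending only on $d,p,\kappa$ and the rule. Hence the conclusions of Theorem~\ref{thm:barrier} hold for $\Pi^Q$ on every sufficiently fine $(h,\kappa)$-mesh if $d\le3$. In any dimension, they hold on sufficiently fine uniform meshes with the element maps chosen periodically.
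\end{proposition}

\begin{proof}
The exact projection $\mathcal P_h$ is uniformly bounded on $L^\infty$ and $L^1$ for quasi-uniform meshes \cite{DDW}. On the torus this follows directly from the fact that the scaled mass matrix is uniformly well conditioned and couples only neighboring nodes, so that its inverse decays exponentially \cite{DMS}.

Define $\widehat\Pi v|_K\in P_p$ by $\int_K(\widehat\Pi v)w=Q_K(vw)$ for all $w\in P_p$. This local operator is bounded in the maximum norm and reproduces $P_p$. Since $\Pi^Q=\mathcal P_h\widehat\Pi$, we obtain \eqref{eq:A1}.

For real smooth $u,w$, take a quasi-interpolant $w_h\in V_h^p$ as in \cite{EG}, with
\[
\|w-w_h\|_{0,1}\le Ch^p\|w\|_{p,1},\qquad \sum_K\|w_h\|_{W^{j,1}(K)}\le C\|w\|_{j,1}\quad(0\le j\le p).
\]
Then
\[
(\Pi^Qu-u,w)=(\Pi^Qu-u,w-w_h)+\sum_K\Bigl(Q_K(uw_h)-\int_Kuw_h\Bigr).
\]
The first term is at most $Ch^{2p+1}\|u\|_{p+1,\infty}\|w\|_{p,1}$. By Taylor's theorem, the error on $K$ is at most $Ch^{2p+1}|K|\,\|D^{2p+1}(uw_h)\|_{L^\infty(K)}$. Derivatives of $w_h$ of order greater than $p$ vanish on $K$. The Leibniz rule and equivalence of norms on $P_p$ therefore bound the sum by $Ch^{2p+1}\sum_{j=0}^p\|u\|_{2p+1-j,\infty}\|w\|_{j,1}$. This is \eqref{eq:A2}.
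\end{proof}

\begin{example}[Parabolic equations on changing meshes]
Consider $u_t=\nu\Delta u$ on $\T$, with $0\le\nu\le1$ and time step $0<\tau\le1$. Suppose that the previous solution is evaluated exactly, for instance by the network of \cite{HHY}. The backward Euler scheme of \cite{HHYY}, with elements of degree $p$ and with the old solution integrated by quadrature on the new mesh, is
\[
(U^j,w_h)+\nu\tau(\nabla U^j,\nabla w_h)=\sum_KQ_K(U^{j-1}w_h).
\]
One step is the sampling transfer $\widetilde\Pi=(\mathrm{Id}+\nu\tau A_h)^{-1}\Pi^Q$, where $(A_hv_h,w_h)=(\nabla v_h,\nabla w_h)$. For $w\in L^1$, inverse inequalities give
\[
|(A_hv_h,w)|=|(\nabla v_h,\nabla\mathcal P_hw)|\le Ch^{-2}\|v_h\|_{0,\infty}\|w\|_{0,1}.
\]
Thus $\|\widetilde\Pi-\Pi^Q\|_{C\to C}\le\gamma$ whenever $\nu\tau\le ch^2$ with $c$ small. In this range, on each mesh covered by Proposition~\ref{prop:quad}, the scheme has solutions that grow exponentially in $j$ along a periodic sequence of translates.

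If nodal interpolation of degree $p\ge2$ is used instead of quadrature, the scheme has growing solutions on the cycle of Theorem~\ref{thm:nodal} for all sufficiently small $\nu\tau$. This follows from continuity of the spectral radius.

The loss of accuracy is not confined to small time steps. Consider any scheme of the form
\[
U^0=\Pi^0_{s_0}u(0),\qquad U^j=\Pi^j_{s_j}U^{j-1},
\]
with sampling transfers $\Pi^j$ on an $(h,\kappa)$-mesh. The $\Pi^j$ may incorporate any linear one-step integrator and any linear stabilization. Take $u=\exp(-4\pi^2\nu t+2\pi\ii x_1)$. Multiply $\Pi^j$ by $\exp(4\pi^2\nu\tau)$ for $j\ge1$, and apply Theorem~\ref{thm:acc} with $n=\lfloor1/\tau\rfloor+1$. For some sequence of translates,
\begin{equation}\label{eq:heat}
\max_{j\tau\le1}\|U^j-u(j\tau)\|\ge c\min\{1,h^{p+1}/\tau\},\qquad c=c(p,\beta,\kappa)>0.
\end{equation}
Convergence on all mesh sequences therefore requires $h^{p+1}/\tau\to0$. Moreover, no choice of $\tau\to0$ gives the optimal $L^2$ error $O(h^{p+1})$ on all of them.
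\end{example}

\begin{example}[Lagrange--Galerkin and semi-Lagrangian schemes]
For $u_t+b(t)\cdot\nabla u=0$ on a fixed mesh of $\T$, these schemes have the form $U^j=\Pi T_{b_j}U^{j-1}$, where $b_j$ is the displacement in step $j$. With $s_j=-(b_1+\dots+b_j)$, we have
\[
T_{s_j}U^j=\Pi_{s_j}\bigl(T_{s_{j-1}}U^{j-1}\bigr).
\]
Here the translated rules $\Pi_s$ arise from the equation itself, and no invariance assumption is needed. Every sampling transfer obeys \eqref{eq:heat} for some time-dependent velocity. On the meshes of Proposition~\ref{prop:quad}, no fixed quadrature rule of degree at least $2p$ makes the Lagrange--Galerkin scheme stable for all such velocities, for any $p\ge1$.

On an unstructured mesh, the displacements supplied by the proofs may be large. If $\Pi$ commutes with the translations in $N^{-1}\Z^d$, they can be reduced modulo this lattice, so Courant numbers of at most $1/2$ in each direction suffice.
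\end{example}

\section{Conclusion}\label{sec:con}
Within the class of linear sampling transfers considered here, exact point values do not recover the behavior of exact projection. The worst-case error grows linearly with the number of mesh changes, in contrast with the square-root bound \eqref{eq:sqrt}. For $d\le3$, and for lattice-periodic transfers in any dimension, stability limits the weak order to $p+1$ or $p+2$ according to the parity of $p$. Neither a more accurate fixed quadrature rule nor plain nodal interpolation of degree $p\ge2$ gives unconditional stability. These are worst-case statements, and they do not conflict with the convergence observed on the adaptive meshes in \cite{HHY,HHYY}.

Several cases remain open. We do not know whether the order barrier holds on unstructured meshes for $d\ge4$, or whether order $p+2$ can be attained on unstructured meshes for even $p$. Nonlinear transfers, and schemes that sample several earlier time levels, are outside the scope of the proofs.

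\end{document}
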